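# Gated Rectified Penalties for Adversarial Bandits with Corrupted and Drifting Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning with adversarial losses and unknown noisy constraints whose means change over time. Violation is the sum of the positive parts of the constraint values, so slack in one round cannot repay excess in another. Let $C$ be the unknown total deviation of the constraints from a fixed function. With bandit feedback on the constraints, the best known algorithm has $\tilde O(\sqrt T+C)$ violation but $\tilde O(\sqrt T+C\sqrt T)$ regret, which is vacuous once $C\ge\sqrt T$.

We show that the dependence on $C$ can be additive. With $K$ arms and Slater margin $\rho$, we obtain $\tilde O(\sqrt{KT}+C/\rho)$ regret and $\tilde O(\sqrt{KT}+C)$ violation without knowing $C$ or $\rho$. This pair of bounds is optimal up to logarithms. The same algorithm has optimal violation under unknown switches and unknown drift. It extends the rectified penalty of Guo, Zhu and Liu to a reduction that needs no valid confidence bound. The reduction also covers continuum-armed linear bandits and Markov decision processes with unknown transitions.

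## 1 Introduction

A bidding agent, a router or a recommender must respect limits on spending, latency or risk while its losses are driven by other strategic parties. It learns about these limits from noisy measurements of its own actions. The limits are usually stable, but outages and manipulation disturb them by an amount that nobody knows in advance.

The two extremes of this problem are understood. For stationary constraints, $\tilde O(\sqrt T)$ regret and cumulative violation are attainable even with adversarial losses [3]. For arbitrary constraints, sublinear regret and violation are incompatible if the comparator need only be feasible on average [7]. Under noisy feedback, cumulative violation meets the same obstruction even if the comparator is always feasible [8].

Stradi, Kalupahana, Castiglioni, Marchesi and Gatti [2] study the range in between, measured by the corruption $C$ of the constraints. Under a Slater condition, they obtain $\tilde O(\sqrt T+C)$ regret and violation when the costs of all arms are revealed. When only the played arm's cost is revealed, their regret becomes $\tilde O(\sqrt T+C\sqrt T)$. This leaves the following question open.

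> With adversarial losses, bandit feedback on the constraints and unknown $C$, can regret and cumulative violation both be $\tilde O(\sqrt T+C)$?

The difficulty is that corrupted samples can make a good arm look infeasible, after which the learner stops collecting the data that would correct the mistake.

We answer the question affirmatively. Our starting point is the RPOL framework of Guo, Zhu and Liu [1] for Gaussian process bandits. RPOL charges a penalty $Q\check g^+$, where $\check g$ is a lower confidence bound on the constraint. A feasible comparator pays nothing, so $Q$ may grow, and one self-bounding inequality controls both regret and violation. Corruption invalidates $\check g$. We keep the mechanism by letting the estimate decide only *whether the rectifier is open*, and passing the observed cost through it.

### 1.1 Main Contribution

**Algorithm Design.** The Gated Rectified Penalty framework (GRP) runs three copies of an unconstrained bandit learner. The first minimizes the penalized loss. The second offsets the predicted violation of the first. The third detects a penalty that corruption has pushed too high.

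**Theoretical Results.** Theorem 1 gives one analysis for constraints within total distance $C$ of a sequence with $S$ stationary pieces. We apply it in three settings.

- For $K$ arms, the violation is $\tilde O(\sqrt{KST}+C)$. For $S=1$, the regret is $\tilde O(\sqrt{KT}+C/\rho)$. Section 7 gives matching lower bounds.
- For linear bandits on a compact subset of $\mathbb R^d$, the corresponding bounds are $\tilde O(d\sqrt{ST}+dC)$ and $\tilde O(d\sqrt T+dC/\rho)$.
- For episodic Markov decision processes (MDPs), the bounds are those for $K$ arms with $\sqrt K$ replaced by $N_s\sqrt{N_a}$, where $N_s$ and $N_a$ count states and actions.

| Reference | Losses | Constraint feedback | Regret | Violation |
|---|---|---|---|---|
| [3], for $C=0$ | adversarial | bandit | $\sqrt T$ | $\sqrt T$ |
| [4] | corrupted by $C_f$ | bandit | $\sqrt T+C+C_f$ | $\sqrt T+C+C_f$ |
| [2] | adversarial | full | $\sqrt T+C$ | $\sqrt T+C$ |
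| [2] | adversarial | bandit | $\sqrt T+C\sqrt T$ | $\sqrt T+C$ |
| **GRP** | adversarial | bandit | $\sqrt T+C$ | $\sqrt T+C$ |

*Table 1: Dependence on the horizon and the corruption, up to logarithms. For adversarial losses, $C_f$ can be of order $T$.*

### 1.2 Related Work

**Cumulative violation.** The rectified penalty of [1] builds on full-information work by Guo, Liu, Wei and Ying [6]. Sinha and Vaze [9] showed that negative regret can pay for a geometrically growing penalty, and our doubling rule uses this idea. Reductions from constrained learning to regression appear in [10, 11, 12], for constraints with a fixed mean function.

**Techniques we borrow.** An on/off multiplier goes back to Polyak's switching method [13]. In [5] it is driven by optimistic estimates, for stationary rewards and costs. Moving toward a *known* strictly feasible decision is used in [3, 14]. Subsampling to dilute corruption is due to [15]. Our forecasters combine Lepski's principle [16], dyadic blocks [17] and the weighted regression of [18].

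## 2 Problem Formulation

Let $\Pi$ be a set of pure decisions, let $\mathcal X$ be the set of distributions on $\Pi$, and let $T\ge2$. In round $t$ the environment, knowing the past, chooses the law of a random loss $\tilde f_t:\Pi\to[0,1]$ and a random cost $\tilde g_t:\Pi\to[-1,1]^m$. Their means $f_t$ and $g_t=(g_t^1,\dots,g_t^m)$ are extended to $\mathcal X$ by averaging.

The learner chooses $x_t\in\mathcal X$ and draws $\pi_t\sim x_t$ with fresh randomness, independent of the environment's moves in that round. It observes $\tilde f_t(\pi_t)$ and $c_t=\tilde g_t(\pi_t)$.

**Regret and cumulative violation.** Write $g_t^+(x)=\max\{0,g_t^1(x),\dots,g_t^m(x)\}$. For $u\in\mathcal X$, define
$$
\mathcal R(T,u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad
\mathcal V(T)=\sum_{t=1}^T g_t^+(x_t),\qquad
W(u)=\sum_{t=1}^T g_t^+(u).
$$
As in [2], violation is charged to the mixed decision. Section 7 shows that this is necessary.

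**Non-stationarity.** A *reference* is a sequence of cost functions $\bar g_t$ of the same form as $g_t$. Each $\bar g_t$ is determined no later than $g_t$ and is feasible, meaning that $\min_x\max_i\bar g_t^i(x)\le0$. Let $S$ be the number of its constant pieces, and put
$$
\delta_t=\sup_\pi\|g_t(\pi)-\bar g_t(\pi)\|_\infty,\qquad C=\sum_t\delta_t .
$$

The corruption model is the case $S=1$. There, every comparator that is feasible on average satisfies
$$
W(u)\le2C, \tag{1}
$$
because $\sum_tg_t^i(u)\le0$ gives $\bar g^i(u)\le C/T$ and hence $g_t^i(u)\le C/T+\delta_t$. If the $g_t$ are fixed in advance and such a comparator exists, their time average is a reference. Its corruption is at most twice that of any other fixed function.

**Margin.** Fix any $x^\circ\in\mathcal X$ and $\rho\in(0,1]$, and set
$$
\zeta_t=\big(\max_i g_t^i(x^\circ)+\rho\big)^+,\qquad Z=\sum_t\zeta_t .
$$
If $x^\circ$ satisfies every $g_t$ with margin $\rho$, then $Z=0$. If it satisfies only the reference with margin $\rho$, then $Z\le C$.

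The reference, $x^\circ$ and $\rho$ enter only the analysis. Throughout, $p\in(0,1)$ is the failure probability, and $\tilde O$ hides powers of logarithms of $T$, $m$, $1/p$ and the size parameters.

## 3 Gated Rectified Penalty Framework

A *unit* is an unconstrained bandit learner paired with a forecaster. From its own past data it produces a proposal $z\in\mathcal X$ and a forecast $\hat g\in[-1,1]^m$ of the cost of $z$. When its proposal is played, its forecaster receives the feedback. Its learner receives the observed version of an assigned loss $\phi_t$, which is a linear combination of $f_t$ and one $g_t^i$ with values in $[-1,1]$. The parameter $\beta$ below comes from Condition 1.

---

**GRP Framework**

**Epochs.** Epoch $k=1,2,\dots$ sets $T_k=\lceil4T/k\rceil$, $G=G_k=\beta\sqrt{T_k}$ and $Q=1$. It ends at an *alarm* or after $T_k$ rounds. If $G>T_k/2$, the epoch is *idle* and plays arbitrarily. Otherwise it runs in phases.

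**Phases.** A phase starts three fresh units: M (main), R (repair) and P (probe). It sets $q=QG/T_k$ and $n_{\rm R}=Y=U=D=0$. Each round proceeds as follows.

- **Forecast.** Unit $j$ reports $z^j$ and $\hat g^j$. Let $h^j$ be the largest coordinate of $\hat g^j$, and let $i^j$ be its index.
- **Rectified decision.** Set
$$
w^{\rm P}=q,\qquad w^{\rm M}=\frac{1-q}{1+Q(h^{\rm M})^+},\qquad w^{\rm R}=Q(h^{\rm M})^+\,w^{\rm M}.
$$
Play $x_t=\sum_jw^jz^j$ by selecting a unit according to $w$ and then sampling from its proposal. Write $z_t,\hat g_t,h_t,i_t$ for the selected unit's quantities, and let $o_t=c_t^{i_t}$.
- **Gated update.** Only the selected unit is updated.
  - M receives $\phi_t=\big(f_t+2Q\,\mathbb 1\{h_t>0\}g_t^{i_t}\big)/(3Q)$. Add $\mathbb 1\{h_t>0\}o_t$ to $Y$.
  - R receives $\phi_t=\mathbb 1\{h_t+1/Q>0\}g_t^{i_t}$. Add $1$ to $n_{\rm R}$ and $(h_t+1/Q)^+$ to $U$.
  - P receives $\phi_t=g_t^{i_t}$. Add $h_t^+$ to $U$, and subtract $(o_t+3/Q)/q$ from $D$.
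- **Penalty update.** Apply the first rule whose condition holds.
  1. If $n_{\rm R}/Q-Y>4G$ or $D>9G$, raise an alarm.
  2. If $U\ge51G$ and $n_{\rm R}<40QG$, raise an alarm.
  3. If $U\ge51G$, double $Q$ and start a new phase.

---

Doubling requires $40QG\le n_{\rm R}\le\min\{T,T_k\}$. Hence $q\le1/2$ always, and an epoch has at most $J=1+\log_2T$ phases.

To see the link with RPOL, let $e_t=\|\hat g_t-g_t(z_t)\|_\infty$. The main unit's penalty satisfies
$$
\mathbb 1\{h_t>0\}g_t^{i_t}(z_t)\ge h_t^+-e_t,\qquad
\mathbb 1\{h_t>0\}g_t^{i_t}(u)\le g_t^+(u). \tag{2}
$$
At the proposal, it is at least the rectified estimate up to the forecast error. At a feasible comparator, it is nonpositive *however wrong the estimate is*. We therefore need accuracy only at decisions that are played.

Corruption can make the comparator infeasible in some rounds, and a large $Q$ is then costly. The repair unit lets $Q$ stop near $1/\rho$, because a proposal with margin $1/Q$ cancels the main unit's predicted violation. The counter $D$ detects when a much larger margin is available, which means that $Q$ is too high.

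**Condition 1.** There are $\kappa\ge1$ and $\beta$ with $\beta^2\ge8\kappa L$, where $L=\ln(22T^2/p)$, such that the following holds. Start a unit in any round and select it adaptively. With probability at least $1-p/(6T)$, for every $n$, the set $I$ of its first $n$ selected rounds satisfies
$$
\sum_{t\in I}\big(\phi_t(z_t)-\phi_t(u)\big)\le\beta\sqrt n\quad\text{for all }u\in\mathcal X, \tag{3}
$$
$$
\sum_{t\in I}e_t\le\beta\sqrt{S_I\,n}+\kappa\sum_{t\in I}\delta_t. \tag{4}
$$
Here $S_I$ is the number of pieces of the reference that $I$ meets.

**Theorem 1.** *Assume Condition 1 and let $\Lambda=\beta\sqrt{ST}+\kappa C$. With probability at least $1-p$, for all $u\in\mathcal X$,*
$$
\mathcal V(T)=O(\Lambda\log T),\qquad
\mathcal R(T,u)=O\Big(\Lambda+\frac{W(u)\log T+Z}{\rho}\Big),
$$
*with absolute constants. The term containing $\rho$ can be dropped if $W(u)=0$. It can also be dropped if $S=1$ and $\max\{\kappa C,W(u)\}\le2\beta\sqrt T$.*

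**Remark 1.** The violation bound needs neither a margin nor a decision that is feasible in all rounds. The margin matters only when we compete with a comparator that itself violates the constraints.

## 4 GRP for Multi-armed Bandits

Let $\Pi=\{1,\dots,K\}$. The learner is Exp3-IX [19], whose regret over $n$ rounds is $\tilde O(\sqrt{Kn})$ with high probability against an adaptive adversary.

**Nested clipping.** Number a unit's own steps $s=1,2,\dots$. A *block* is a set $\{a2^l+1,\dots,(a+1)2^l\}$ with $2^l\le T$. At step $s$, every block containing $s$ uses its earlier observations to form an interval for each arm and each constraint.

Start from $0$ and project onto these intervals, from the longest block to the shortest, and finally onto $[-1,1]$. This gives a forecast for each arm. The unit reports the average of these forecasts under its proposal.

At the arm $\pi_s$ that is drawn, let $r_{B,s}$ be the half-width of block $B$'s intervals. Let $b_{B,s}$ be the largest distance, over $i$, from the reference value $\bar g^i(\pi_s)$ to its interval.

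**Lemma 1.** *Suppose that every completed block $B$ on which the reference is constant satisfies*
$$
\sum_{s\in B}r_{B,s}\le\beta_0\sqrt{|B|},\qquad \sum_{s\in B}b_{B,s}\le\kappa_0\sum_{s\in B}\delta_s .
$$
*Over the first $n$ steps, meeting $S'$ pieces, the total $\ell_\infty$ error in forecasting $g_s(\pi_s)$ is at most $14\beta_0\sqrt{S'n}+(1+J\kappa_0)\sum_{s\le n}\delta_s$.*

For $K$ arms, an arm with $v\ge1$ earlier observations in the block gets the interval centered at their mean with half-width $\sqrt{2\ell/v}$. Here $\ell$ is a sufficiently large multiple of $\ln(mKT/p)$. If $v=0$, the interval is $[-1,1]$.

**Lemma 2.** *This unit satisfies Condition 1 with $\kappa=O(\log^2T)$ and $\kappa\sqrt K\le\beta=\tilde O(\sqrt K)$.*

**Theorem 2.** *For $K$ arms, Theorem 1 holds with $\Lambda=\tilde O(\sqrt{KST}+C)$. In particular, each of the following holds with probability at least $1-p$.*

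*(a) Corruption. Let $S=1$, and let $x^\circ$ have margin $\rho$ for the reference or for every $g_t$. Against every $u$ that is feasible on average,*
$$
\mathcal R(T,u)=\tilde O\big(\sqrt{KT}+C/\rho\big),\qquad \mathcal V(T)=\tilde O\big(\sqrt{KT}+C\big).
$$
*If $C\le\sqrt{KT}$, both are $\tilde O(\sqrt{KT})$ without any margin.*

*(b) Switches and drift. Let each $g_t$ be feasible. Suppose that the sequence has at most $S$ pieces and that $\sum_t\sup_\pi\|g_{t+1}(\pi)-g_t(\pi)\|_\infty\le P_T$. Then*
$$
\mathcal V(T)=\tilde O\Big(\min\big\{\sqrt{KST},\ \sqrt{KT}+(KP_T)^{1/3}T^{2/3}\big\}\Big).
$$
*The same bound holds for the regret against every $u$ that is feasible in all rounds.*

One algorithm attains all these bounds, given only $K$, $m$, $T$ and $p$. Part (a) answers the question in the introduction.

## 5 GRP for Continuum-armed Linear Bandits

Let $\Pi\subset\mathbb R^d$ be compact and span $\mathbb R^d$. Let $\tilde f_t$, $\tilde g_t^i$ and $\bar g_t^i$ be linear. We use the learner of Zimmert and Lattimore [20], whose regret is $\tilde O(d\sqrt n)$ with high probability against an adaptive adversary.

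Take as a basis $d$ arms whose determinant is largest in absolute value. By Cramer's rule, all arms then lie in $[-1,1]^d$. Every linear function bounded by $1$ on $\Pi$ has a parameter of Euclidean norm at most $\sqrt d$.

**Weighted intervals.** Block $B$ starts with $V=I$ and $\alpha=\sqrt{d/|B|}$. Following [18], it computes
$$
\omega_s=\min\{1,\alpha/\|\pi_s\|_{V_s^{-1}}\},\quad
V_{s+1}=V_s+\omega_s\pi_s\pi_s^\top,\quad
\hat\theta_s^i=V_s^{-1}\sum_{r\in B,\,r<s}\omega_r\pi_rc_r^i .
$$
If $\|\pi\|_{V_s^{-1}}\le1$, the interval at $\pi$ is $\langle\hat\theta_s^i,\pi\rangle\pm3\sqrt{d\ell}\,\|\pi\|_{V_s^{-1}}$. Otherwise it is $[-1,1]$. Here $\ell$ is a sufficiently large multiple of $\ln(mdT/p)$. We combine the blocks by nested clipping.

**Lemma 3.** *This unit satisfies Condition 1 with $\beta,\kappa=\tilde O(d)$.*

**Theorem 3.** *For linear bandits, Theorem 1 holds with $\Lambda=\tilde O(d\sqrt{ST}+dC)$. Under the assumptions of Theorem 2(a), the regret is $\tilde O(d\sqrt T+dC/\rho)$.*

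## 6 GRP for Markov Decision Processes

Each round is now an episode of a layered MDP with $H$ steps, $N_s$ states in total, $N_a$ actions and fixed unknown transitions. Pure decisions are Markov policies. The environment draws tables of losses in $[0,1]$ and costs in $[-1,1]^m$. The learner sees its trajectory and the table entries along it.

The functions $f_t$ and $g_t$ are expected episode totals divided by $H$, and $c_t$ is the observed total cost divided by $H$. We let $\delta_t$ be the largest entrywise difference between the mean cost table and the reference table. Theorem 1 still applies. Its proof needs only that $c_t\in[-1,1]^m$ is unbiased and that $\delta_t\le2$ bounds the deviation from the reference.

The learner is UOB-REPS [21]. In this normalization, its regret against adaptively chosen losses is $\tilde O(N_s\sqrt{N_an})$ with high probability (see also [22]). In each layer we run the forecaster of Section 4, treating state–action pairs as arms. The unit evaluates its proposal using these cost forecasts and its empirical transitions.

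**Lemma 4.** *This unit satisfies Condition 1 with $\beta=\tilde O(N_s\sqrt{N_a})$ and $\kappa=O(\log^2T)$.*

**Theorem 4.** *For episodic MDPs, Theorem 1 holds with $\Lambda=\tilde O(N_s\sqrt{N_aST}+C)$. Under the assumptions of Theorem 2(a), the regret is $\tilde O(N_s\sqrt{N_aT}+C/\rho)$.*

Unlike the bounds of [4], these do not depend on how much the losses change.

## 7 Lower Bounds

Regret $\Omega(\sqrt{KT})$ is unavoidable even without constraints [23]. For violation, let $g_t(\pi)$ be the suboptimality gap of arm $\pi$ in a bandit problem with known optimal value. Violation then equals dynamic regret. The standard constructions therefore give $\Omega(\sqrt{KST})$ and $\Omega((KP_T)^{1/3}T^{2/3})$ in their usual parameter ranges [23, 24].

For the term $C$, take two arms and give a uniformly random one cost $1$ in each of the first $C$ rounds, with all other costs zero. The expected violation is $C/2$.

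It remains to justify the term $C/\rho$ and the choice of metric.

**Proposition 1.** *The following hold for two arms, even with full noiseless feedback. Regret is measured against decisions that are feasible on average.*

*(a) Let $C=2n\rho$ for an integer $1\le n\le T/2$. Suppose that an algorithm has expected violation at most $C/4$ on all feasible stationary instances. Then its expected regret is at least $C/(8\rho)$ on some instance with corruption $C$ and margin $\rho$ in every round.*

*(b) Let $T$ be even and $0<C\le T$. If violation is instead $\sum_tg_t^+(\pi_t)$, the same hypothesis forces expected regret at least $T/4$, even with margin $1$.*

Thus any algorithm with $\tilde O(\sqrt{KT})$ violation on stationary instances must pay order $C/\rho$ once $C$ exceeds that level, up to the trivial limit $T$.

## 8 Conclusion

With finitely many arms, bandit feedback on corrupted constraints allows the same dependence on $T$ and $C$ as full feedback. The reason is that a gated rectified penalty is harmless to a feasible comparator even when its estimates are wrong. We have not shown that the factor $\sqrt S$ in the regret is necessary, or that the dimension factors in Theorems 3 and 4 are optimal.

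## Appendix A. Proof of Theorem 1

Consider the first $\tau$ rounds of a phase. We write $\sum_{\rm ph}$ for a sum over these rounds. The sums $\sum_{\rm M},\sum_{\rm R},\sum_{\rm P}$ run over those in which the named unit is selected, and $n_{\rm P}$ counts the probe rounds. Let $C_k,W_k,Z_k$ be the contributions of epoch $k$ to $C,W(u),Z$.

In a non-idle epoch, $qG=Q\beta^2$ and $\beta^2\le G/2$. Together with the AM–GM inequality, these give
$$
\kappa L\le qG/8,\qquad 1\le L\le G,\qquad a\beta\sqrt{n_{\rm P}}\le \frac{n_{\rm P}}Q+\frac{a^2}{4}qG\quad(a>0). \tag{5}
$$

**The good event.** We require (3) and (4) for every unit. For every initial segment of every phase, we also require
$$
\Big|Y-\sum_{\rm M}\mathbb 1\{h_t>0\}g_t^{i_t}(z_t)\Big|\le G,\qquad
\frac{n_{\rm R}}Q\le\sum_{\rm M}h_t^++G, \tag{6}
$$
$$
\Big|\sum_{\rm P}\big(o_t-g_t^{i_t}(z_t)\big)\Big|\le\beta\sqrt{n_{\rm P}}, \tag{7}
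$$
$$
\frac{q\tau}2-L\le n_{\rm P}\le2q\tau+L,\qquad
\sum_{\rm P}\xi_t\le2q\sum_{\rm ph}\xi_t+2L\quad\text{for }\xi\in\{\delta,\zeta\}. \tag{8}
$$

Inequalities (6) and (7) follow from Azuma's inequality. The second part of (6) uses $w^{\rm R}/Q=w^{\rm M}(h^{\rm M})^+$. Inequalities (8) follow from the exponential supermartingales given by $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. Here $\delta_t,\zeta_t\in[0,2]$ are fixed before a unit is selected.

In a non-idle round, let $v_t\in[0,4]$ be $e_t$ plus the increment of $U$. In an idle round, put $v_t=0$ and $z_t=x_t$. Let $\mathbb E_t$ average over the selection of the unit. We finally require the Azuma bounds
$$
\sum_tf_t(x_t)\le\sum_tf_t(z_t)+\beta\sqrt T,\qquad
\sum_t\mathbb E_tv_t\le\sum_tv_t+\beta\sqrt T. \tag{9}
$$

Take a union bound over starting rounds and lengths, using the value of $n_{\rm P}$ as the length in (7). Then (6)–(9) fail with probability at most $11T^2e^{-L}=p/2$. There are at most $3T$ units, so the whole event has probability at least $1-p$. We work on it from now on.

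**Self-bounding property.** For every phase and every $u$, we claim that
$$
\sum_{\rm ph}\big(f_t(z_t)-f_t(u)\big)+n_{\rm R}\ \le\ 18QG+2Q\sum_{\rm ph}g_t^+(u). \tag{10}
$$

The quantity $n_{\rm R}/Q-Y$ changes by at most $1$ per round. By Rule 1 it therefore never exceeds $5G$. With (6), this gives
$$
\sum_{\rm M}\mathbb 1\{h_t>0\}g_t^{i_t}(z_t)\ge n_{\rm R}/Q-6G .
$$
Multiply (3) for the main unit by $3Q$ and use the second part of (2):
$$
\sum_{\rm M}\big(f_t(z_t)-f_t(u)\big)\le15QG-2n_{\rm R}+2Q\sum_{\rm ph}g_t^+(u).
$$
The other rounds contribute at most $n_{\rm R}+n_{\rm P}$. By (5) and (8), $n_{\rm P}\le3QG$. This proves (10).

**Clean epochs raise no alarm.** Call epoch $k$ *clean* if the reference equals a single function $\bar g$ throughout it and $\kappa C_k\le G$. Let
$$
\bar\rho=-\min_x\max_i\bar g^i(x)\in[0,1],
$$
with the minimum attained at $\bar x$. By (4), every unit in the epoch has total forecast error at most $2G$. We bound the three monitored quantities in turn.

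First, (2) and (6) give $n_{\rm R}/Q-Y\le\sum_{\rm M}e_t+2G\le4G$.

Second, we bound $U$. Put $\chi_t=\mathbb 1\{h_t+1/Q>0\}$ and apply (3) to the repair unit with comparator $\bar x$:
$$
\sum_{\rm R}(h_t+1/Q)^+\le\sum_{\rm R}\chi_t\big(g_t^{i_t}(\bar x)+1/Q\big)+3G\le n_{\rm R}(1/Q-\bar\rho)^++4G .
$$
For the probe, the definition of $\bar\rho$ gives
$$
h_t\ge\max_ig_t^i(z_t)-e_t\ge-\bar\rho-\delta_t-e_t. \tag{11}
$$
Consequently,
$$
h_t^+\le h_t+\bar\rho+\delta_t+e_t\le g_t^{i_t}(z_t)-g_t^{i_t}(\bar x)+2\delta_t+2e_t .
$$
Summing and using (3) yields $\sum_{\rm P}h_t^+\le7G$. Hence
$$
U\le n_{\rm R}(1/Q-\bar\rho)^++11G .
$$
So $U\ge51G$ implies both $n_{\rm R}\ge40QG$ and $Q\bar\rho<1$. The first conclusion excludes Rule 2. The second shows, by induction from $Q=1$, that $Q\bar\rho\le2$ in every phase of the epoch.

Third, (11) gives $-g_t^{i_t}(z_t)\le\bar\rho+\delta_t+2e_t$. Using (4) and (7), and then (5), (8) and $Q\bar\rho\le2$, we get
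$$
qD\le n_{\rm P}\Big(\bar\rho-\frac3Q\Big)+3\beta\sqrt{n_{\rm P}}+3\kappa\sum_{\rm P}\delta_t
\le\frac94qG+6q\kappa C_k+6\kappa L\le9qG .
$$
Thus Rule 1 does not apply either.

**Number of epochs.** Suppose there are $N\le T$ epochs. Every epoch except the last is of one of three kinds.

- It lasts $T_k\ge4T/N$ rounds. There are at most $N/4$ of these.
- It contains a change of the reference. There are at most $S-1$ of these.
- It has $\kappa C_k>G_k\ge2\beta\sqrt{T/N}$.

Therefore
$$
\frac34N\le S+\frac{\kappa C\sqrt N}{2\beta\sqrt T}.
$$
Solving this quadratic inequality in $\sqrt N$, and using $T_k\le5T/k$, gives
$$
\beta\sqrt{NT}\le2\Lambda,\qquad \sum_{k\le N}G_k\le2\beta\sqrt{5NT}\le9\Lambda. \tag{12}
$$

**Phases with an excessive penalty are short.** Suppose $Q\rho\ge8$. Apply (3) to the probe with comparator $x^\circ$, and use (7). Then (5) and (8) give
$$
qD\ge n_{\rm P}\Big(\rho-\frac3Q\Big)-2\beta\sqrt{n_{\rm P}}-\sum_{\rm P}\zeta_t
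\ge\frac{\rho n_{\rm P}}2-2qG-2q\sum_{\rm ph}\zeta_t .
$$
Just before the last round of the phase, $D\le9G$. At that time,
$$
n_{\rm P}/q\le\Big(22G+4\sum_{\rm ph}\zeta_t\Big)\Big/\rho .
$$
The lower bound in (8) now shows that the entire phase has length at most
$$
\Big(46G+8\sum_{\rm ph}\zeta_t\Big)\Big/\rho. \tag{13}
$$

**Regret bound.** We bound the sum of $f_t(z_t)-f_t(u)$ over each epoch. An idle epoch contributes at most $T_k<2G_k$. Consider a non-idle epoch, with penalties $1,2,\dots,2^r$.

Suppose first that $W_k\le G_k$. By (10), a phase contributes at most $20QG_k-n_{\rm R}$. Every phase except the last has $n_{\rm R}\ge40QG_k$. The epoch therefore contributes at most
$$
20G_k\Big(2^r-\sum_{j<r}2^j\Big)=20G_k .
$$

Now suppose that $W_k>G_k$. The penalties smaller than $8/\rho$ sum to at most $16/\rho$. Use (10) for those phases and (13) for the others. The epoch contributes at most
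$$
\frac{288G_k+16W_k+46JG_k+8Z_k}{\rho}\le\frac{350JW_k+8Z_k}{\rho}.
$$

Summing over epochs and using (9) and (12),
$$
\mathcal R(T,u)\le181\Lambda+\frac{350JW(u)+8Z}{\rho}.
$$

If $W(u)=0$, the second case never occurs. If $S=1$ and $\max\{\kappa C,W(u)\}\le G_1=2\beta\sqrt T$, the first epoch is clean and covers the whole horizon. The second case again never occurs.

**Violation bound.** In a non-idle round, let $e^j$ be the forecast error of unit $j$. Since $w^{\rm M}h^{\rm M}\le w^{\rm R}/Q$, every $i$ satisfies
$$
g_t^i(x_t)\le\sum_jw^j(h^j+e^j)
\le w^{\rm R}(h^{\rm R}+1/Q)^++w^{\rm P}(h^{\rm P})^++\sum_jw^je^j=\mathbb E_tv_t .
$$
The right side is nonnegative, so it also bounds $g_t^+(x_t)$.

Each phase ends with $U\le51G+2\le53G$. There are at most $JN$ phases, and the numbers of reference pieces they meet sum to at most $S+JN$. By (4) and Cauchy–Schwarz,
$$
\sum_te_t\le\beta\sqrt{3(S+JN)T}+\kappa C .
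$$
An idle epoch has violation at most $2G_k$. Hence (9) and (12) give
$$
\mathcal V(T)\le\beta\sqrt T+53J\sum_kG_k+\beta\sqrt{3(S+JN)T}+\kappa C=O(\Lambda\log T).\qquad\blacksquare
$$

## Appendix B. Proof of Theorem 2

### B.1 Proof of Lemma 1

Consider an interval of half-width $r$ at distance $b$ from a target. After projection onto it, the error is at most $2r+b$. It is also at most the larger of $b$ and the previous error.

Suppose that $s\in B$ and that the reference is constant on $B$. All blocks used after $B$ are contained in $B$. So the final error relative to $\bar g(\pi_s)$ is at most
$$
2r_{B,s}+\sum_{B':\,s\in B'\subseteq B}b_{B',s}. \tag{14}
$$

A constant run of length $n'$ splits into disjoint blocks with at most two of each length. For these blocks, $\sum_B\sqrt{|B|}\le7\sqrt{n'}$. Sum (14) over them and over all runs.

By Cauchy–Schwarz, the half-widths contribute at most $14\beta_0\sqrt{S'n}$. Each of the at most $J$ block lengths contributes at most $\kappa_0\sum_s\delta_s$ through the distances. Replacing $\bar g$ by $g_s$ adds $\sum_s\delta_s$. $\blacksquare$

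### B.2 Proof of Lemma 2

*Regret.* The environment and the rest of GRP together form an adaptive adversary for a unit. Indeed, its selection and its assigned loss do not depend on its current draw from its proposal.

Restart the learner on doubling horizons, and rescale losses to its required range. A fixed-horizon guarantee applies at any earlier time, since an adversary may use constant losses afterwards. A union bound then gives realized regret $\tilde O(\sqrt{Kn})$ for all $n$. Azuma's inequality, applied to the played losses and to each arm, converts this into (3).

*Forecasts.* Apply Azuma's inequality to the successive observations of each arm and constraint in each block. With the required probability, every average of $v$ noise terms has magnitude at most $\sqrt{2\ell/v}$. Thus $b_{B,s}$ is at most the average of $\delta$ over the $v$ earlier observations of $\pi_s$ in $B$, and it is zero if $v=0$.

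Each $\delta_r$ receives total weight at most $\sum_{v\le T}1/v$, so we may take $\kappa_0=1+\ln T$. Also,
$$
\sum_{s\in B}r_{B,s}\le\min\{K,|B|\}+2\sqrt{2\ell K|B|}\le4\sqrt{\ell K|B|}.
$$

Lemma 1 now bounds the errors at the drawn arms. By convexity, $e_t$ is at most the conditional mean of the error at the drawn arm. Azuma's inequality therefore gives (4) at an extra cost $O(\sqrt{n\ell})$. Enlarging $\beta$ by logarithmic factors ensures $\beta^2\ge8\kappa L$ and $\beta\ge\kappa\sqrt K$. $\blacksquare$

### B.3 Proving Theorem 2

Lemma 2 and Theorem 1 give the value of $\Lambda$. Part (a) follows from (1) and $Z\le C$. If $C\le\sqrt{KT}$, both $\kappa C$ and $W(u)$ are at most $2\beta\sqrt T$, so the margin term disappears.

For (b), taking $\bar g_t=g_t$ gives the switching bound. For the drift bound, divide time into at most $S'$ intervals of length at most $\lceil T/S'\rceil$. On each, use its first constraint as the reference. Then $C\le TP_T/S'$. Choose $S'=\max\{1,\lceil(P_T^2T/K)^{1/3}\rceil\}$. The regret claim holds because $W(u)=0$. $\blacksquare$

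## Appendix C. Proof of Theorem 3

### C.1 Proof of Lemma 3

Inequality (3) follows as in Appendix B.2. To pass from realized to mean losses for all comparators at once, apply Azuma's inequality to the $d$ basis arms. This costs $O(d\sqrt{n\ell})$.

For (4), fix a block $B$ on which the reference has constant parameters $\bar\theta^i$, and let $C_B=\sum_{s\in B}\delta_s$. The noise $\varepsilon_r=c_r^i-g_r^i(\pi_r)$ is conditionally $1$-sub-Gaussian. Apply [25, Theorem 1] to the vectors $\sqrt{\omega_r}\pi_r$ and the noise $\sqrt{\omega_r}\varepsilon_r$. With probability at least $1-e^{-\ell}$, for all $s\in B$,
$$
\Big\|\sum_{r<s}\omega_r\pi_r\varepsilon_r\Big\|_{V_s^{-1}}^2\le2\ell+\ln\det V_s\le3d\ell .
$$
We take a union bound over all blocks and constraints.

Regularization contributes at most $\sqrt d$ to the estimation error in the norm $\|\cdot\|_{V_s}$. Corruption contributes at most $\alpha C_B$, since $\omega_r\|\pi_r\|_{V_s^{-1}}\le\alpha$ for $r<s$. Therefore
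$$
\|\hat\theta_s^i-\bar\theta^i\|_{V_s}\le3\sqrt{d\ell}+\alpha C_B .
$$
With $\sigma_s=\min\{1,\|\pi_s\|_{V_s^{-1}}\}$, we obtain $r_{B,s}\le3\sqrt{d\ell}\,\sigma_s$ and $b_{B,s}\le\alpha C_B\sigma_s$.

We claim that $\sum_{s\in B}\sigma_s\le4\ell\sqrt{d|B|}$. This is immediate if $|B|<d$. Otherwise $\alpha\le1$. The inequality $\min\{1,y\}\le2\ln(1+y)$ and the matrix determinant lemma give
$$
\sum_{s\in B}\min\{1,\omega_s\|\pi_s\|_{V_s^{-1}}^2\}\le2d\ln(1+T)\le2d\ell .
$$
A summand equals $\sigma_s^2$ when $\omega_s=1$, and is at least $\alpha\sigma_s$ otherwise. Hence $\sum_s\sigma_s\le\sqrt{2d\ell|B|}+2d\ell/\alpha$, which proves the claim.

Lemma 1 applies with $\beta_0=12d\ell^{3/2}$ and $\kappa_0=4d\ell$. We obtain (4) as in Appendix B.2, and enlarge $\beta$ by logarithmic factors so that $\beta^2\ge8\kappa L$. $\blacksquare$

### C.2 Proving Theorem 3

Substitute Lemma 3 into Theorem 1, and use (1) and $Z\le C$. $\blacksquare$

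## Appendix D. Proof of Theorem 4

### D.1 Proof of Lemma 4

Inequality (3) follows as in Appendix B.2. Total mean loss is minimized by a deterministic policy, so a union bound over the $N_a^{N_s}$ such policies suffices. It costs $\tilde O(\sqrt{N_sn})$.

For a state–action pair $y$, let $\epsilon_t(y)$ be the $\ell_\infty$ error of its cost forecast. Let $\eta_t(y)$ be the $\ell_1$ error of its empirical transition distribution. Unnormalized values in the estimated model are bounded by $H$. Telescoping that model's Bellman equations along a trajectory $(y_1,\dots,y_H)$ of $z_t$ in the true MDP gives
$$
e_t\le\mathbb E\sum_{h=1}^H\Big(\frac{\epsilon_t(y_h)}H+\eta_t(y_h)\Big).
$$
Over $n$ episodes, replacing these expectations by the observed trajectories costs $\tilde O(H\sqrt n)$ by Azuma's inequality. Note that $H\le N_s$.

Let layer $h$ have $N_h$ states. By Appendices B.1 and B.2, its cost errors sum to
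$$
\tilde O\big(\sqrt{N_hN_aS_In}\big)+O(\log^2T)\sum_{t\in I}\delta_t .
$$
Hoeffding's inequality and a union bound over subsets of the next layer give $\eta_t(y)=\tilde O\big(\sqrt{N_{h+1}/\max\{1,v\}}\big)$ after $v$ visits to $y$. So the transition errors of layer $h$ sum to $\tilde O(\sqrt{N_hN_{h+1}N_an})$.

Since $\sum_h\sqrt{N_hN_{h+1}}\le N_s$, summing over layers proves (4). We again enlarge $\beta$ by logarithmic factors if needed. $\blacksquare$

### D.2 Proving Theorem 4

Substitute Lemma 4 into Theorem 1, and use (1) and $Z\le C$. $\blacksquare$

## Appendix E. Proof of Proposition 1

Arm 0 always has loss $1$, and arm 1 always has loss $0$. Let $y_t$ be the probability placed on arm 1.

(a) Arm 0 always has cost $-\rho$. In instance I, arm 1 always has cost $\rho$. In instance II, its cost is $\rho$ for $n$ rounds, then $-\rho$ for $n$ rounds, and $0$ afterwards. Instance II has corruption $2n\rho=C$, and arm 1 is feasible on average in it.

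The instances agree during the first $n$ rounds, and the violation per round in I is $\rho(2y_t-1)^+$. Hence
$$
\mathbb E_{\rm II}\mathcal R\ge\mathbb E_{\rm I}\sum_{t\le n}(1-y_t)\ge\frac n2-\frac{\mathbb E_{\rm I}\mathcal V}{2\rho}\ge\frac C{8\rho}.
$$

(b) Give arm 0 cost $-1$. In instance I, arm 1 always has cost $C/T$. In instance II, its cost changes to $-C/T$ after $T/2$ rounds. The corruption is again $C$, and arm 1 is again feasible on average.

The hypothesis gives $\mathbb E_{\rm I}\sum_ty_t\le T/4$. The instances agree during the first half of the horizon, so the expected regret in II is at least $T/2-T/4=T/4$. $\blacksquare$
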